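# Sample Average Approximation under Probability Weighting: Sharp Error Rates for Convex Lipschitz Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately Sample Average Approximation (SAA) estimates the optimal value of a stochastic program under a non-concave distortion or under cumulative prospect theory. The goal function is assumed to be bounded, convex and Lipschitz on a convex subset of the Euclidean unit ball. Under regularity conditions met by the standard Tversky–Kahneman and Prelec specifications, the worst-case error over all dimensions is, up to constant factors, $\inf_d\{u(d^{-1/2})+\omega(d/n)\}$. Here $u$ is the value function, and $\omega(t)$ measures the largest decision weight of an event of probability $t$. No estimator does better, and the same rate is the minimax regret of a data-driven decision. For a non-concave distortion of power type $q$, the rate is $n^{-1/(q+2)}$. For every continuous distortion that fails to be concave on each of two disjoint closed intervals, we also determine these errors in each dimension $m$, up to logarithmic factors in the sample size. For such distortions of power type $q\le2$, the answer is $\min\{m^{q/4}n^{-1/2},n^{-1/(q+2)}\}$.

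**Keywords:** Sample average approximation, Inverse S-shaped distortion, Cumulative prospect theory, Minimax rates

## 1. Introduction

A decision maker who faces a random loss $G(\theta,Z)$ and evaluates it by a law-invariant functional $\rho$ has to solve

$$v(P):=\inf_{\theta\in\Theta}\rho\big(G(\theta,Z)\big),\qquad Z\sim P,\quad\Theta\subset\mathbb R^m.\tag{1.1}$$

When $P$ is known only through an i.i.d. sample $Z_1,\dots,Z_n$, the Sample Average Approximation (SAA) reports $v(P_n)$, where $P_n$ is the empirical distribution.

In rank-dependent utility and cumulative prospect theory [19], $\rho$ is built from an inverse S-shaped distortion, which overweights both rare losses and rare gains. Jin, Krätschmer and Laeven [6] bounded the SAA error for such distortions. Suppose that a tail of probability $t$ receives weight of order at most $t^{1/q}$, and that $G$ is bounded and Lipschitz in $\theta$ on the unit ball. Then their Theorem 4.2 gives

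$$\mathbb P\big(|v(P_n)-v(P)|\ge\epsilon\big)\le2\exp(-n\epsilon^{2q}/C)\qquad\text{for }\epsilon\ge C(m/n)^{1/(2q)}.\tag{1.2}$$

They leave the tightness of the exponent $1/(2q)$ open, already for convex risk measures.

There is also the question of dimension. For convex Lipschitz goal functions, a risk-neutral decision maker needs of order $\epsilon^{-2}$ observations, however large $m$ is [18]. The arguments for this use the convexity of the objective, which probability weighting destroys. How much data does such a decision maker need?

We answer this question for convex Lipschitz goal functions.

**Main Theorem (Informal)** *Let $G$ be bounded, convex and Lipschitz on a compact convex subset of the Euclidean unit ball. Let $\rho$ be a prospect theory functional with a linear or S-shaped, loss-averse value function $u$ and regular, non-concave probability weighting with modulus $\omega$. Then the worst-case expected SAA error over all dimensions is, up to constant factors,*

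$$\epsilon_n=\inf_{d\in\mathbb N}\big\{u(d^{-1/2})+\omega(d/n)\big\}.\tag{1.3}$$

*This is also the order of the minimax error over all estimators of $v(P)$, and of the minimax regret over all decision rules.*

Accuracy of order $\epsilon$ thus costs $u^{-1}(\epsilon)^{-2}\cdot\omega^{-1}(\epsilon)^{-1}$ observations. The first factor is an effective dimension. The second is the waiting time for an event of decision weight $\epsilon$.

Our contributions are the following.

- We prove (1.3) with no logarithmic loss. For distortions of power type $q$, the bound (1.2) becomes $\exp(-n\epsilon^{q+1}/C)$ for $\epsilon\ge Cn^{-1/(q+2)}$, in every dimension. For the calibration of [19], the sample complexity is of order $\epsilon^{-3.91\ldots}$.
- We give a short randomized procedure that turns an SAA solution into a decision with minimax regret.
- For every continuous distortion that is non-concave on two disjoint closed intervals, we give one formula for the errors at all $n$ and $m$, up to logarithmic factors in $n$. It reveals a fractional dependence $m^{q/4}$ on the dimension for power type $q<2$.

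### 1.1. Related literature

The closest work is [6], which extends [1] and [7]. It allows discontinuous goal functions, so its assumptions on $G$ are weaker than ours, but it pays for the entropy of $\{G(\theta,\cdot)\}$. Uniform bounds for non-concave distortions are also given in [9], and estimation of a single prospect value is studied in [15]. Uniform convergence cannot give (1.3), because it fails to be dimension-free for convex Lipschitz losses even under risk neutrality [18, 4]; see also [2].

Dimension-free guarantees are available for convex objectives: the mean [5, 18], Average Value at Risk and $\chi^2$-robust objectives [10], and spectral risk measures [12]. Lauer [8] obtains margin bounds for structured scenario programs. We know of no published sharp rates for programs with non-concave probability weighting.

Several of our tools are classical. The decision rule uses perceptron-type subgradient steps [13, 14] and sample compression [11]. Controlling a random choice by its largest likelihood is the max-information idea of [3]. The lower bounds use the packing and hinge losses of Feldman [4], together with the first-order risk attitudes of rank-dependent preferences [17]. We add two ingredients. One is a one-sided chaining argument in which optimality bounds the variance of each link. The other is a construction in which non-concavity forces good decisions toward the vertices of a high-dimensional polytope.

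### 1.2. Outline

Section 2 gives the assumptions. Section 3 contains the dimension-free bound and its sharpness. Section 4 treats general distortions and finite dimension, and Section 5 concludes. The proofs are in Sections 6 and 7.

## 2. Set up

Let $\mathcal Z$ be a measurable space. A *program in dimension $m$* is a triple $(\Theta,\mathcal Z,G)$ with the following property.

**(A 1)** $\Theta$ is a nonempty compact convex subset of the Euclidean unit ball of $\mathbb R^m$. The function $G:\Theta\times\mathcal Z\to[-2,2]$ is measurable in $z$, and convex and 1-Lipschitz in $\theta$.

We write $G_\theta=G(\theta,\cdot)$. Positive values are losses and negative values are gains. The value function has diminishing sensitivity and loss aversion.

**(A 2)** $u:[-2,2]\to\mathbb R$ is continuous and strictly increasing with $u(0)=0$. It is concave on $[0,2]$ and convex on $[-2,0]$, and $u(x)\ge-u(-x)$ for $x\ge0$.

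We extend $u$ constantly outside $[-2,2]$. A *distortion* is a continuous non-decreasing $h:[0,1]\to[0,1]$ with $h(0)=0$ and $h(1)=1$. We write $h[a,b]=h(b)-h(a)$.

Given distortions $h_+$ and $h_-$, put $h_x=h_+$ for $x\ge0$ and $h_x=h_-$ for $x<0$. Define

$$\rho_P(f):=u(-2)+\int_{-2}^2h_x\big(P(f>x)\big)\,du(x),\qquad v(P):=\min_{\theta\in\Theta}\rho_P(G_\theta).\tag{2.1}$$

This is the cumulative prospect theory functional, written for losses. For $u(x)=x$ and $h_+=h_-=h$ it is the distortion risk measure $\rho_h$.

If $h_\pm$ have densities $h'_\pm$, let

$$\omega(t):=\sup_{|A|\le t}\int_Ah_+'+\sup_{|A|\le t}\int_Ah_-',$$

where $|A|$ is the Lebesgue measure of $A\subset(0,1)$. The function $\omega$ is concave and non-decreasing, with $\omega(0)=0$ and $\omega(1)=2$. For a single inverse S-shaped $h$, it is comparable to $h(t)+1-h(1-t)$. In Section 3 we use the following conditions, for some $K\ge1$.

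**(A 3)** $h_\pm$ have densities with $h'_\pm(p')\le Kh'_\pm(p)$ whenever $0<p\le p'<1$ and $1-p'\ge(1-p)/4$. Moreover, $\omega(t)\le K\log^{-3}(e/t)$ for $t\in(0,1]$.

**(A 4)** $h_+$ is not concave, and for all sufficiently small $\delta>0$,

$$\omega(\delta)\le K\max\Big\{h_+(\delta),\ \sup_{k\ge1}h_-[1-\delta/k,\,1-\delta e^{-k}]\Big\}.$$

Condition (A 3) excludes abrupt increases of slope but allows infinite slopes at both endpoints. Condition (A 4) is needed only for lower bounds. It says that extreme losses or extreme gains carry the largest weights.

We study three worst-case errors:

$$\mathsf S_{n,m}=\sup\,\sup_P\mathbb E|v(P_n)-v(P)|,\qquad\mathsf V_{n,m}=\sup\,\inf_T\sup_P\mathbb E|T-v(P)|,$$

$$\mathsf D_{n,m}=\sup\,\inf_{\tilde\theta}\sup_P\mathbb E\big[\rho_P(G_{\tilde\theta})-v(P)\big].$$

The outer suprema are over programs in dimension at most $m$, and $m=\infty$ allows every finite dimension. The estimators $T$ and decision rules $\tilde\theta$ use $n$ observations. They may be randomized and may depend on the program.

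Throughout, $C$ and the constants implicit in $\asymp$ depend only on $(u,h_+,h_-)$, and may change from line to line.

## 3. Deviation probabilities

Let $\hat\theta$ be a measurable SAA solution. It may be a poor decision in high dimension [18, 4], so we reconstruct its sample losses from a fixed starting point.

Fix $\theta^\circ\in\Theta$ and a measurable selection $g(\theta,z)$ of subgradients of norm at most one. For $\gamma\in(0,1]$ and integers $k\ge0$, put

$$\gamma_k=2^k\gamma,\qquad\tau_k=\exp(-2^{k/2}),\qquad V_k(\vartheta)=\{i:G(\vartheta,Z_i)-G(\hat\theta,Z_i)>\gamma_k\}.$$

Call level $k$ *violated* at $\vartheta$ if $V_k(\vartheta)$ has more than $\tau_kn$ elements.

**Replay procedure.** Start at $\vartheta=\theta^\circ$. While some level is violated, take the largest violated level $k$, draw $i$ uniformly from $V_k(\vartheta)$, and replace $\vartheta$ by the projection of $\vartheta-\gamma_kg(\vartheta,Z_i)$ onto $\Theta$. Output the final point $\tilde\theta$.

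**Theorem 3.1** *Assume (A 1)–(A 3), and let $\gamma\in(0,1]$ and $\eta>0$. The replay procedure stops after at most $4/\gamma^2$ steps. For every $P$ and $n$, with probability at least $1-e^{-\eta}$,*

$$|v(P_n)-v(P)|+\rho_P(G_{\tilde\theta})-v(P)\le C\Big[u(\gamma)+\omega\Big(\frac{1+\eta\gamma}{n\gamma^2}\Big)\Big].$$

*The constant does not depend on the program or its dimension.*

The proof is in Section 6.3.

**Example 3.2** A distortion has *power type $q$* if $h'(p)\asymp p^{1/q_0-1}(1-p)^{1/q_1-1}$, where $q_0,q_1\ge1$ and $q=\max\{q_0,q_1\}$. Then $\rho_h$ satisfies (A 3) with $\omega(t)\asymp t^{1/q}$ on $[0,1]$, and it satisfies (A 4) unless $h$ is concave. Taking $\gamma$ and $\eta$ to be small multiples of $\epsilon$ and $n\epsilon^{q+1}$ gives

$$\mathbb P\big(|v(P_n)-v(P)|\ge\epsilon\big)\le\exp(-n\epsilon^{q+1}/C)\qquad\text{for }\epsilon\ge Cn^{-1/(q+2)}.$$

### 3.1. Sharpness of Convergence Rates

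**Theorem 3.3** *Assume (A 2)–(A 4), and let $\epsilon_n$ be as in (1.3). Then, for all $n\ge1$,*

$$\mathsf S_{n,\infty}\asymp\mathsf V_{n,\infty}\asymp\mathsf D_{n,\infty}\asymp\epsilon_n.$$

The proof is in Section 6.5. Table 1 lists examples, which are verified in Section 7.1. There $w_\beta(p)=p^\beta/(p^\beta+(1-p)^\beta)^{1/\beta}$ with $\beta\in[1/2,1)$, and $\bar w_\beta(p)=1-w_\beta(1-p)$.

| Functional | Exact order $\epsilon_n$ |
|---|---|
| Non-concave distortion of power type $q$ | $n^{-1/(q+2)}$ |
| Tversky–Kahneman distortion $\bar w_\beta$ | $n^{-\beta/(1+2\beta)}$ |
| Prelec distortion [16], $1-\exp(-(-\log(1-p))^\alpha)$, $0<\alpha<1$ | the solution of $n=\epsilon^{-2}\exp(\log^{1/\alpha}(1/\epsilon))$ |
| Prospect theory: $h_+=w_{\beta_+}$, $h_-=\bar w_{\beta_-}$, $u(x)=\lambda x^\sigma$ and $u(-x)=-x^\sigma$ for $x\ge0$, with $\lambda\ge1$, $0<\sigma\le1$ | $n^{-1/(2/\sigma+1/\beta)}$, $\beta=\min\{\beta_+,\beta_-\}$ |

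*Table 1: Dimension-free rates. The estimates $\sigma=0.88$ and $\beta=0.61$ of [19] give $2/\sigma+1/\beta\approx3.91$.*

## 4. General Distortions and Finite Dimension

Now let $\rho=\rho_h$, and drop (A 3) and (A 4). For $0\le a\le b<c\le1$ and real $N>0$, define

$$I(a,b,c)=(c-b)^2\Big(\frac1{c-a}+\frac1{1-b}\Big),\qquad\mathcal E(N,m)=\sup_{NI(a,b,c)\le m}\frac{h[b,c]}{1+h[a,c]\sqrt{NI(a,b,c)}}.$$

To interpret a triple, suppose that every decision suffers a large loss on a common event of probability $a$. Most candidate decisions suffer it with probability $c$, and one hidden candidate with probability $b$. Then $NI$ is roughly the dimension needed to hide that candidate from $N$ observations.

**Theorem 4.1** *Let $h$ be any continuous distortion, $n\ge1$, $1\le m\le\infty$ and $L=\log(en)$. Then*

$$\max\{\mathsf S_{n,m},\mathsf V_{n,m},\mathsf D_{n,m}\}\le C\,\mathcal E\big(n/(CL^5),m\big).$$

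*If $h$ fails to be concave on each of two disjoint closed intervals, then also*

$$\min\{\mathsf S_{n,m},\mathsf V_{n,m},\mathsf D_{n,m}\}\ge C^{-1}\mathcal E(CnL,m).$$

**Corollary 4.2** *Let $h$ have power type $q$ and fail to be concave on each of two disjoint closed intervals, which is automatic if $q_1>1$. Put $d=\min\{m,n^{2/(q+2)}\}$ and*

$$r(n,m)=\begin{cases}d^{q/4}n^{-1/2},&1\le q\le2,\\ (d/n)^{1/q},&q\ge2.\end{cases}$$

*Then $\mathsf S_{n,m}$, $\mathsf V_{n,m}$ and $\mathsf D_{n,m}$ all lie between $C^{-1}L^{-1/2}r(n,m)$ and $CL^{5/2}r(n,m)$.*

The proofs are in Sections 6.6 and 7.2.

**Remark 4.3** The slope condition in (A 3) cannot be dropped. Let $h$ be Lipschitz, constant on $[1/4,1/2]$, and strictly convex on $[1/2,1]$ with positive right derivative at $1/2$. For large $N$, the triple $(1/4,1/2,1/2+N^{-1/4})$ gives $\mathcal E(N,\infty)\ge N^{-1/4}/C$. Formula (1.3) would give $n^{-1/3}$.

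## 5. Conclusion and Discussion

For convex Lipschitz programs and the distortions of Corollary 4.2, the correct replacement for the rate $(m/n)^{1/(2q)}$ in (1.2) is $r(n,m)$, up to logarithms. The dimension matters only until it reaches $n^{2/(q+2)}$. In the worst case over all dimensions, the SAA value is optimal up to a constant under (A 2)–(A 4).

These results are statistical, and do not address the cost of solving the non-convex SAA problem. We have not removed the logarithms from Theorem 4.1. Its lower bound also does not cover distortions that are concave on both sides of a single point.

## 6. Proofs

We abbreviate $v=v(P)$ and $\hat v=v(P_n)$.

### 6.1. Auxiliary Lemmas

**Lemma 6.1** *For $s\ge0$, we have $\rho_P(f+s)\le\rho_P(f)+2u(s)$. If $h_\pm$ have densities, then $\rho_P(f+s1_D)\le\rho_P(f)+u(s)\,\omega(P(D))$ for every event $D$.*

**Proof** We have $\rho_P(f)=\rho_{h_+}(u(f)\vee0)+\rho_{h_-}(u(f)\wedge0)$. By (A 2), adding $s1_D$ to $f$ raises each argument by at most $u(s)1_D$. The first claim follows from monotonicity and cash-invariance.

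For the second, each quantile function rises by a function with values in $[0,u(s)]$ and integral at most $u(s)P(D)$. Now use $\rho_h(Y)=\int_0^1h'(p)F_Y^\leftarrow(1-p)\,dp$ and the definition of $\omega$. ∎

In particular, $\theta\mapsto\rho_P(G_\theta)$ is continuous, so the minimum in (2.1) is attained.

**Lemma 6.2** *Let $D\subset\mathcal Z$ depend measurably on at most $T$ observations with fixed indices. For $y>0$, with probability at least $1-2e^{-y}$,*

$$\big|\sqrt{P_n(D)}-\sqrt{P(D)}\big|\le\sqrt{y/n}+\sqrt{T/n}.$$

**Proof** Keep $D$ fixed and replace those observations in $P_n$ by independent copies. This changes $\sqrt{P_n(D)}$ by at most $\sqrt{T/n}$ and makes the count conditionally binomial. Apply Chernoff's bound, using that the Bernoulli divergence satisfies $\mathrm{kl}(a\|b)\ge(\sqrt a-\sqrt b)^2$. ∎

**Lemma 6.3** *Assume (A 3), and let $h\in\{h_+,h_-\}$ and $b,c\in[0,1]$. For finitely many $l$, let $a_l\in[0,b]$, $w_l=\min\{b-a_l,1-b\}$, $\delta_l\ge0$ and $\lambda_l>0$, with $\sum_l\lambda_l\le1/2$. If $c-b\le\sum_l(3\sqrt{w_l\delta_l}+\delta_l)$, then*

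$$h(c)-h(b)\le\omega\Big(4\sum_l\delta_l/\lambda_l\Big)+K\sum_l\lambda_l\,h[a_l,b].$$

**Proof** We have $3\sqrt{w_l\delta_l}+\delta_l\le\lambda_lw_l+4\delta_l/\lambda_l$. It therefore suffices to bound $h[b,b+t]$ for $t=\sum_l\lambda_lw_l\le(1-b)/2$, and we may assume $t>0$.

Let $\mu$ be the supremum of $h'$ on $(b,b+t)$. By (A 3), $\mu\le Kh'$ on $(b-w_l,b)$, so $\mu w_l\le Kh[a_l,b]$. Now use $h[b,b+t]\le\mu t$. ∎

### 6.2. A One-Sided Chain

Fix $\gamma\in(0,1]$ and $J=\lceil\log_2(4/\gamma)\rceil$. Given any $\vartheta_0,\dots,\vartheta_J\in\Theta$, let $F_j$ be the function

$$\max_{j\le l\le J}\,(G_{\vartheta_l}-\gamma_l)$$

rounded down to $\gamma\mathbb Z$. Then $F_0\ge\dots\ge F_J$ and $F_J\le-2$. For $x\in[-2,2]$, put $S_j(x)=P(F_j>x)$ and $\hat S_j(x)=P_n(F_j>x)$. Define

$$\hat R_j=\rho_{P_n}(F_j),\qquad\Delta=\max_j\int_{-2}^2\big(h_x(S_j(x))-h_x(\hat S_j(x))\big)^+du(x).$$

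Since $G_{\vartheta_j}\le F_j+2\gamma_j$, Lemma 6.1 and the concavity of $u$ give

$$v\le\rho_P(G_{\vartheta_j})\le\hat R_j+\Delta+2^{j+2}u(\gamma).\tag{6.1}$$

Consequently,

$$0\le\hat R_j-\hat R_{l+1}\le(\hat R_0-v)^++\Delta+2^{l+3}u(\gamma)\qquad(j\le l<J).\tag{6.2}$$

The functions $F_j$ need not be close to one another. Inequality (6.2), which comes from optimality, replaces the closeness used in ordinary chaining.

Call the sample *$(\delta_j)$-typical* if $|\sqrt{P_n(D)}-\sqrt{P(D)}|\le\sqrt{\delta_j}$ for all $j<J$, all $x\in[-2,2]$, and both sets

$$D=\{F_j\le x\},\qquad D=\{F_{j+1}\le x<F_j\}.\tag{6.3}$$

Because of the rounding, there are at most $12/\gamma$ such sets for each $j$.

**Lemma 6.4** *For a $(\delta_j)$-typical sample, and all $j$ and $x$,*

$$S_j-\hat S_j\le\sum_{l=j}^{J-1}\big(3\sqrt{w_l\delta_l}+\delta_l\big),\qquad w_l=\min\{\hat S_j-\hat S_{l+1},\,1-\hat S_j\}.$$

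**Proof** Put $b=\hat S_j$, and let $k\in[j,J]$ be the largest index with $b-\hat S_k\le1-b$. For $j\le l<k$, the set $\{F_{l+1}\le x<F_l\}$ has empirical mass at most $w_l$. Hence

$$(S_l-\hat S_l)-(S_{l+1}-\hat S_{l+1})\le2\sqrt{w_l\delta_l}+\delta_l.$$

If $k=J$, then $S_k=\hat S_k=0$. Otherwise $w_k=1-b$ and $1-\hat S_k\le2w_k$, so the first set in (6.3) gives $S_k-\hat S_k\le2\sqrt{2w_k\delta_k}$. Add these inequalities. ∎

For the opposite deviation, let $F_*$ be $G_{\theta^*}$ rounded up to $\gamma\mathbb Z$, where $\theta^*$ is a fixed minimizer under $P$. Let $S_*$ and $\hat S_*$ be its true and empirical survival functions. Then

$$\hat v-v\le2u(\gamma)+\int_{-2}^2\big(h_x(\hat S_*)-h_x(S_*)\big)\,du.\tag{6.4}$$

Apply Lemma 6.2 with $T=0$ to the sets $\{F_*>x\}$ and their complements. With probability at least $1-e^{-\eta}/2$, for all $x$,

$$\hat S_*-S_*\le3\sqrt{\min\{S_*,1-S_*\}\,\delta_*}+\delta_*,\qquad\delta_*=\frac{C(\log(2/\gamma)+\eta)}n.\tag{6.5}$$

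### 6.3. Proof of Theorem 3.1

Write $E=u(\gamma)+\omega\big((1+\eta\gamma)/(n\gamma^2)\big)$.

**Step 1: the iterates.** A step at level $k$ has $\langle g(\vartheta,Z_i),\vartheta-\hat\theta\rangle>\gamma_k$, by convexity. It therefore lowers $\|\vartheta-\hat\theta\|^2$ by at least $\gamma_k^2$. The successive levels $k_1,k_2,\dots$ thus satisfy

$$\sum_s4^{k_s}\le4/\gamma^2.\tag{6.6}$$

This proves the bound on the number of steps.

Let $\vartheta_j$ be the first iterate at which no level $k\ge j$ is violated. Then $\vartheta_J=\theta^\circ$ and $\vartheta_0=\tilde\theta$. All steps before $\vartheta_j$ have level at least $j$. Call their list $(k_1,i_1),\dots,(k_T,i_T)$ the *$j$-transcript*.

For $l\ge j$, the point $\vartheta_l$ is the iterate just before the first step of this transcript with level below $l$, or its last iterate if there is no such step. Thus $F_j$ and $F_{j+1}$ can be computed from the transcript and $Z_{i_1},\dots,Z_{i_T}$, without knowing $\hat\theta$.

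**Step 2: typicality.** Given the sample, a specified transcript occurs with probability at most $\prod_s(n\tau_{k_s})^{-1}$. We sum this bound over all lists with levels at least $j$ that satisfy (6.6). Summing over the indices cancels the powers of $n$. Moreover,

$$\tau_k^{-1}\le2^{-k-2}\exp(3\cdot2^{k/2}),\qquad\sum_s2^{k_s/2}\le4\cdot2^{-3j/2}\gamma^{-2}.$$

The products $\prod_s2^{-k_s-2}$ sum to at most 2 over all finite sequences of levels. The total is therefore at most

$$W_j=2\exp\big(12\cdot2^{-3j/2}\gamma^{-2}\big).$$

Hence, if a bad event for the sample has probability at most $\pi$ for each fixed transcript, then it has probability at most $W_j\pi$ for the realized transcript.

Apply Lemma 6.2 to each fixed transcript, with $T\le4^{1-j}\gamma^{-2}$. Then take a union bound over $j$ and the sets (6.3). With probability at least $1-e^{-\eta}/2$, the sample is typical with

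$$\delta_j=\frac Cn\big(2^{-3j/2}\gamma^{-2}+\gamma^{-1}+\eta\big).$$

From now on we assume this event and (6.5).

**Step 3: the empirical risk of $F_0$.** Let $\xi=F_0-G_{\hat\theta}$. If $\xi(Z_i)>\gamma_k$, then $i\in V_{k\vee l}(\vartheta_l)$ for some $l$. Thus $P_n(\xi>\gamma_k)\le\sum_l\tau_{k\vee l}$. Also,

$$\xi\le\gamma+\sum_{k\ge0}\gamma_k1_{\{\xi>\gamma_k\}}.$$

By (A 3), $\omega(\tau_k)\le K2^{-3k/2}$. Repeated use of Lemma 6.1 and the subadditivity of $\omega$ gives

$$\hat R_0\le\hat v+u(\gamma)\Big(2+K\sum_{k,l\ge0}2^k2^{-3(k\vee l)/2}\Big)\le\hat v+CE.\tag{6.7}$$

Next apply Lemma 6.3 to (6.5), with a single term, $a=0$ and $\lambda=\gamma/2$. Since $\gamma\le u(\gamma)/u(1)$, inequality (6.4) yields

$$\hat v\le v+CE.\tag{6.8}$$

**Step 4: closing the chain.** For $l<J$, put $\lambda_l=\kappa(2^{-5l/4}+2^{-(J+l)/2})$. Choose $\kappa>0$, depending only on $K$, so that $K\sum_l\lambda_l\le1/2$. Since $2^J\le8/\gamma$,

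$$\sum_{l<J}2^l\lambda_l\le C,\qquad\sum_{l<J}\frac{\delta_l}{\lambda_l}\le C\,\frac{1+\eta\gamma}{n\gamma^2}.$$

Combine Lemmas 6.4 and 6.3 with $b=\hat S_j$, $c=S_j$ and $a_l=\hat S_{l+1}$. Integrating over $x$ and using (6.2), we obtain

$$\Delta\le CE+K\max_j\sum_{l=j}^{J-1}\lambda_l(\hat R_j-\hat R_{l+1})\le CE+\tfrac12\big((\hat R_0-v)^++\Delta\big).$$

By (6.7) and (6.8), $\Delta\le CE$. Finally, (6.1) with $j=0$ gives

$$v\le\rho_P(G_{\tilde\theta})\le\hat v+CE.$$

Together with (6.8), this proves the theorem. ∎

### 6.4. A Family of Hard Programs

Call $[p-r,p+r]\subset(0,1)$ a *gambling interval* if

$$h_+(p+y)+h_+(p-y)>2h_+(p)\qquad(0<y\le r).\tag{6.9}$$

Every closed interval on which $h_+$ is not concave contains one. To see this, choose a subinterval $[p_1,p_2]$ on which $h_+$ falls below its chord somewhere. Subtract the chord and add $\epsilon(x-p_1)(p_2-x)$. For small $\epsilon>0$, the result has an interior minimum $p$. For small $y$, the two sides of (6.9) then differ by at least $2\epsilon y^2$.

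Fix a gambling interval, a height $H\in(0,1]$, and numbers $0\le a\le b<c<\bar c\le1$ such that $(a,\bar c)$ is disjoint from the gambling interval. Put $(x_0,\iota,h)=(1,0,h_+)$ if $(a,\bar c)$ lies to its left, and $(x_0,\iota,h)=(-1,1,h_-)$ otherwise. Define

$$\mathcal K=(\bar c-a)\,\mathrm{kl}\Big(\frac{b-a}{\bar c-a}\Big\|\frac{c-a}{\bar c-a}\Big),\qquad\phi(\ell)=u\big(x_0+H(0.1-\ell)^+\big)-u(x_0).$$

**Proposition 6.5** *There is $\kappa>0$, depending only on $h_+$ and the gambling interval, with the following property. Let $d\ge120(n\mathcal K+1)$ be an integer, and let $\Gamma>0$ satisfy*

$$\kappa\,u(d^{-1/2})\,\ell+\phi(\ell)\,h[a,c]\ge\phi(0)\,h[a,b]+\Gamma\qquad(0\le\ell\le1).\tag{6.10}$$

*Then $\mathsf V_{n,d}\ge\Gamma/5$ and $\mathsf D_{n,d}\ge\Gamma/5$.*

**Proof**

**Step 1: the program.** Put $\gamma=d^{-1/2}$. Let $\mathcal C\subset\{\pm\gamma\}^d$ be a maximal set whose pairwise inner products are at most $1/2$. Hoeffding's inequality and maximality give $|\mathcal C|\ge e^{d/8}$. Let

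$$\Theta=\operatorname{conv}\mathcal C,\qquad\ell(\theta)=1-\max_{\nu\in\mathcal C}\langle\nu,\theta\rangle\in[0,1].$$

The caps $\{\theta\in\Theta:\langle\nu,\theta\rangle>0.9\}$ are disjoint, because $\|\nu+\nu'\|\le\sqrt3<1.8$ for $\nu\ne\nu'$.

A scenario is a triple $(U,\zeta,A)$ with $U\in(0,1)$, $\zeta\in\{\pm e_1,\dots,\pm e_d\}$ and $A\subset\mathcal C$. With an empty maximum equal to zero, define

$$G=1_{\{U\le p-r\}}+1_{\{U\le a\}}-\iota+1_{\{|U-p|<r\}}\big(\gamma+\langle\zeta,\theta\rangle\big)+1_{\{a<U<\bar c\}}\,H\max_{\nu\in A}(\langle\nu,\theta\rangle-0.9)^+.$$

This program satisfies (A 1).

Under $P_0$, the variables $U$ and $\zeta$ are independent and uniform. The set $A$ is empty unless $U\in(a,\bar c)$. In that case it contains each vertex independently with probability $(c-a)/(\bar c-a)$. The law $P_\nu$ is the same, except that the vertex $\nu$ has inclusion probability $(b-a)/(\bar c-a)$.

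Under these laws, the survival function of $G_\theta$ varies only on the disjoint ranges $[0,2\gamma]$ and $[x_0,x_0+0.1]$. Hence, for a constant $R$,

$$\rho_P(G_\theta)=R+\Phi(\theta)+\phi(\ell(\theta))\,h[a,c_\theta].\tag{6.11}$$

Here $c_\theta=b$ if $P=P_\nu$ and $\theta$ is in the cap of $\nu$, and $c_\theta=c$ otherwise. To describe $\Phi$, let $\psi(s)$ be the fraction of coordinates with $|\theta_i|\le s$. For almost all $s\in(0,\gamma)$, the survival function at $\gamma\pm s$ equals $p\mp r\psi(s)$. Therefore

$$\Phi(\theta)=\int_0^\gamma\Big(h_+[p,p+r\psi(s)]\,u'(\gamma-s)-h_+[p-r\psi(s),p]\,u'(\gamma+s)\Big)ds.$$

In particular, $\Phi=0$ on $\mathcal C$.

**Step 2: leaving the vertices is costly.** We claim that

$$\Phi(\theta)\ge\kappa\,u(\gamma)\,\ell(\theta).\tag{6.12}$$

Let $\ell=\ell(\theta)>0$. Write $\theta$ as a convex combination of vertices with largest weight $\mu^*$, so that $\ell\le2(1-\mu^*)$. Assign the vertices one at a time to the lighter of two groups. The final weights differ by at most $\mu^*$, so

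$$\theta=\mu\theta'+(1-\mu)\theta'',\qquad\ell/4\le\mu\le1/2,\qquad\theta',\theta''\in\Theta,\qquad\langle\theta',\theta''\rangle\le1/2.$$

For $y,z\in[-1,1]$, we have $1-|\mu y+(1-\mu)z|\ge\mu(1-yz)$. The numbers $1-\theta_i'\theta_i''/\gamma^2$ lie in $[0,2]$ and have mean at least $1/2$, so at least a seventh of them are $1/4$ or more. Thus $\psi(s)\ge1/7$ for $s\ge\gamma(1-\ell/16)$.

Since $u'(\gamma+s)\le u'(\gamma-s)$, the integrand of $\Phi$ is at least $u'(\gamma-s)$ times the second difference in (6.9) at $y=r\psi(s)$. Let $16\kappa$ be the minimum of that difference over $y\in[r/7,r]$. Then

$$\Phi(\theta)\ge16\kappa\,u(\gamma\ell/16)\ge\kappa\,u(\gamma)\,\ell,$$

which is (6.12).

Put $R^*=R+\phi(0)h[a,b]$. By (6.10)–(6.12), we have $v(P_\nu)\le R^*$ and $v(P_0)\ge R^*+\Gamma$. Moreover, under $P_\nu$, every decision outside the cap of $\nu$ has regret at least $\Gamma$.

**Step 3: the vertex cannot be detected.** Let $\Lambda_\nu=dP_\nu^n/dP_0^n$ and $M=\exp(10(n\mathcal K+1))$, so that $M/|\mathcal C|\le0.01$. The Kullback–Leibler divergence of $P_\nu$ from $P_0$ is $\mathcal K$. Hence $\mathbb E_\nu(\log\Lambda_\nu)^+\le n\mathcal K+1$, and

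$$\mathbb E_0(\Lambda_\nu-M)^+\le P_\nu^n(\Lambda_\nu>M)\le0.1.$$

Under $P_0$, conditionally on $U_1,\dots,U_n$, the $\Lambda_\nu$ are independent with mean one. Truncate them at $M$ and use $\mathbb E_0(\Lambda_\nu\wedge M)^2\le M$. This gives

$$\mathbb E_0\Big|\frac1{|\mathcal C|}\sum_\nu\Lambda_\nu-1\Big|\le\sqrt{M/|\mathcal C|}+0.2\le0.3.$$

So $P_0^n$ and the uniform mixture of the $P_\nu^n$ are within total variation distance $0.15$. Comparing an estimator with $R^*+\Gamma/2$ gives a test between them. Thus some law in the family gives expected error at least $(0.85/2)(\Gamma/2)\ge\Gamma/5$.

For a decision rule, the caps are disjoint. The average over $\nu$ of its $P^n_\nu$-probability of choosing the cap of $\nu$ is therefore at most $0.1+M/|\mathcal C|\le0.11$. Its worst-case expected regret is at least $0.89\,\Gamma$. ∎

### 6.5. Proof of Theorem 3.3

For the upper bounds, apply Theorem 3.1 with $\gamma=d^{-1/2}$ and $\eta=1/\gamma$. The exceptional event contributes at most $Ce^{-1/\gamma}\le Cu(\gamma)$ to the expectations. Also, $\mathsf V_{n,\infty}\le\mathsf S_{n,\infty}$.

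For the lower bounds, it suffices to treat large $n$, since $\mathsf V$ and $\mathsf D$ are non-increasing in $n$. Let $d_*$ be the least positive integer with $\omega(d_*/n)\ge u(d_*^{-1/2})$, and put $\delta=d_*/n$. Then $\delta\to0$, and $d_*\ge2$ for large $n$. Testing (1.3) at $d_*-1$ gives $\epsilon_n\le4u(d_*^{-1/2})$.

By (A 4), one of the choices

$$(a,b,c,\bar c)=(0,\,0,\,\delta,\,2\delta),\qquad(a,b,c,\bar c)=(1-\delta/k,\ 1-\delta/k,\ 1-\delta e^{-k},\ 1)$$

has $h[b,c]\ge\omega(\delta)/(2K)$. In both cases $\mathcal K\le2\delta$, and $(a,\bar c)$ avoids a fixed gambling interval for large $n$.

Take $d=360d_*$ and $H=1$. Since $a=b$, distinguishing $\ell\ge0.05$ from $\ell<0.05$ verifies (6.10) with

$$\Gamma=\min\big\{0.05\,\kappa\,u(d^{-1/2}),\ \phi(0.05)\,h[b,c]\big\}\ge\epsilon_n/C.$$

Proposition 6.5 completes the proof. ∎

### 6.6. Proof of Theorem 4.1

**Upper bound.** Put $N=n/(C_0L^5)$, with $C_0\ge1$ to be chosen, and let $\mathcal E=\mathcal E(N,m)$ and $\gamma=4\mathcal E$. We may assume $\gamma\le1$. Some interval $[b,c]$ of length $1/(2n)$ has $h[b,c]\ge1/(2n)$. The triple $(b,b,c)$ shows that $\gamma\ge1/n$, so $J\le CL$.

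Run the replay procedure with all tolerances $\tau_k$ set to zero. If $\gamma_j\ge m^{-1/2}$, define $\vartheta_j$ as in Section 6.3. Otherwise, let $\vartheta_j$ be the point nearest to $\hat\theta$ in a fixed $\gamma$-net of $\Theta$ with at most $(3/\gamma)^m$ points. In both cases $G_{\vartheta_j}-\gamma_j\le G_{\hat\theta}$ on the sample. Hence $\hat R_0\le\hat v$.

For $j<J$, put $d_j=\min\{m,\gamma_j^{-2}\}\ge1/16$. The functions $F_j$ and $F_{j+1}$ are determined by a transcript of at most $4d_j$ steps, the observations it lists, and possibly one net point. There are at most $\exp(CLd_j)$ choices of transcript and net point. By Lemma 6.2, with probability at least $1-1/n$, the sample is typical with $\delta_j=CLd_j/n$ and (6.5) holds with $\delta_*=CL/n$.

We use the following fact. If $w=\min\{b-a,1-b\}$ and $0<c-b\le J(3\sqrt{w\delta}+\delta)$, then

$$I(a,b,c)\le\frac{2(c-b)^2}{\max\{w,c-b\}}\le72J^2\delta.\tag{6.13}$$

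Suppose $S_j>\hat S_j$ at some $x$. By Lemma 6.4, (6.13) applies to $(\hat S_{l+1},\hat S_j,S_j)$ with $\delta=\delta_l$, for some $l\ge j$. For large $C_0$, this triple has $NI\le d_l/J^2$. The definition of $\mathcal E$ then gives

$$h[\hat S_j,S_j]\le\mathcal E\Big(1+\sum_{l=j}^{J-1}\frac{h[\hat S_{l+1},\hat S_j]+h[\hat S_j,S_j]}{J\gamma_l}\Big).$$

Integrating over these $x$ and using (6.2), we get

$$\Delta\le12\mathcal E+\tfrac14\big((\hat v-v)^++2\Delta\big).$$

Likewise, wherever $\hat S_*>S_*$, we have $NI(0,S_*,\hat S_*)\le1$, and so $h[S_*,\hat S_*]\le2\mathcal E$. By (6.4), $\hat v-v\le C\mathcal E$. Therefore $\Delta\le C\mathcal E$, and (6.1) gives

$$v\le\rho_P(G_{\vartheta_0})\le\hat v+C\mathcal E.$$

The exceptional event contributes at most $4/n\le16\mathcal E$ to each expected error.

**Lower bound.** We first record a two-point bound:

$$nI(a,b,c)\le1/4\quad\Longrightarrow\quad\min\{\mathsf V_{n,1},\mathsf D_{n,1}\}\ge h[b,c]/8.\tag{6.14}$$

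To prove it, take $\Theta=[0,1]$ and $G(\theta,z)=\theta z+(1-\theta)(h(b)+h(c))/2$, with $Z$ Bernoulli of parameter $b$ or $c$. The squared Hellinger distance is at most $I(a,b,c)$, so the two sample laws are within total variation distance $1/2$. The optimal values differ by $h[b,c]/2$, and the two regrets of any decision sum to $h[b,c]/2$. This gives (6.14).

Choose two gambling intervals at distance more than $2r_0>0$ from each other. Let $N=C_1nL$, with $C_1$ to be chosen. Fix a triple with $h[b,c]>0$ and $NI\le m$, where $I=I(a,b,c)$. By (6.14), we may assume $nI>1/4$.

We pass to a shorter triple.

- If $c-b\le r_0/2$, take $(a',b',c')=(\max\{a,c-r_0\},b,c)$.
- Otherwise, divide $[b,c]$ into $\lceil2/r_0\rceil$ equal parts. Let $[b',c']$ be a part with the largest increment of $h$, and put $a'=b'$.

Since $I\ge(c-b)^2$, in both cases

$$c'-a'\le r_0,\qquad I(a',b',c')\le CI,\qquad h[b',c']\ge h[b,c]/C,\qquad h[a',c']\le h[a,c].$$

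Put $c''=c'-(c'-b')/(8n)$. If $h[c'',c']\ge h[b',c']/2$, then (6.14) for $(c'',c'',c')$ gives the lower bound $h[b,c]/C$, which suffices.

Otherwise we use the quadruple $(a',b',c'',\bar c)$ with $\bar c=\min\{1,2c'-a'\}$. The interval $(a',\bar c)$ avoids one of the two gambling intervals. Put $t=c''-b'$, so that $t/(\bar c-b')\le1-1/(8n)$. The inequalities $\log y\le y-1$ and $-\log(1-y)\le y+y^2(1-\log(1-y))$ give

$$\mathcal K\le\frac{t^2}{c''-a'}+\frac{t^2(1+\log8n)}{\bar c-b'}\le CLI.$$

For large $C_1$, therefore, $d=\lceil120(n\mathcal K+1)\rceil\le NI\le m$. Choose $H=\min\{1,\kappa d^{-1/2}/h[a',c'']\}$. Here $\phi(\ell)=H(0.1-\ell)^+$, so (6.10) holds with

$$\Gamma=0.1\,H\,h[b',c'']\ge\frac{h[b,c]}{C(1+h[a,c]\sqrt{NI})}.$$

Apply Proposition 6.5 and take the supremum over triples. ∎

## 7. Additional Details for Distortion Functions

### 7.1. Details on Table 1

For a distortion of power type, (A 3) and $\omega(t)\asymp t^{1/q}$ follow from the form of $h'$. The tail condition in (A 4) holds through $h(\delta)$ if $q=q_0$, and through $k=1$ if $q=q_1$.

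For the Tversky–Kahneman function, put $y=p/(1-p)$. Then

$$w_\beta'(p)=\frac{w_\beta(p)(1-p)^\beta}{p\,(p^\beta+(1-p)^\beta)}\big(\beta+y-(1-\beta)y^\beta\big).$$

For $\beta\ge1/2$, the last factor is positive and comparable to $1+y$. Thus $w_\beta$ and $\bar w_\beta$ have power type with $q_0=q_1=1/\beta>1$, and neither is concave. This covers the second and fourth rows. In the fourth row, (1.3) balances $d^{-\sigma/2}$ against $(d/n)^\beta$.

For the Prelec distortion, let $w(s)=\exp(-\log^\alpha(1/s))$, so that

$$h'(1-s)=w'(s)=\alpha s^{-1}\log^{\alpha-1}(1/s)\,w(s).$$

This is decreasing near $s=0$ and regularly varying there with index $-1$. Also, $h'(p)\asymp p^{\alpha-1}$ on $(0,7/8]$. Hence (A 3) holds with $\omega\asymp w$, and $h$ is not concave. For (A 4), take $k=\log(1/\delta)$. Then $w(\delta/k)/w(\delta)\to1$, while $w(\delta e^{-k})/w(\delta)\to0$.

### 7.2. Proof of Corollary 4.2

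We show that $\mathcal E(N,m)\le Cr(N,m)$ for all $N>0$, and that the reverse inequality holds up to a constant for $N\ge1$. The corollary then follows from Theorem 4.1, because $\sqrt N\,r(N,m)$ is non-decreasing in $N$. With $d=\min\{m,N^{2/(q+2)}\}$, note that $r(N,m)$ is the larger of $d^{q/4}N^{-1/2}$ and $(d/N)^{1/q}$.

*Upper bound.* Fix a triple, and put $\delta=I(a,b,c)$, $D=N\delta\le m$, $t=c-b$ and $w=\min\{b-a,1-b\}$. The ratio defining $\mathcal E$ is at most $D^{-1/2}$, which suffices if $D>d$. So let $D\le d$. We have $t^2\le\delta(w+t)$.

If $t>w/2$, then $t\le3\delta$, and $h[b,c]\le C\delta^{1/q}$.

If $t\le w/2$, put $y=w\sup_{[b,c]}h'$. Then $y\le Cw^{1/q}$ by the power type, and $y\le Kh[a,b]$ by (A 3). Hence

$$h[b,c]\le yt/w\le Cy\min\{1,\sqrt\delta\,y^{-q/2}\}.$$

For $q\ge2$, this is at most $C\delta^{1/q}$. For $q\le2$, the inequality $(y\sqrt D)^{1-q/2}\le1+y\sqrt D$ bounds the ratio by $CD^{q/4}N^{-1/2}$.

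*Lower bound.* Take $s\in\{d^{-q/2},d/N\}$ and $t=\sqrt{sd/N}$, so that $t\le s\le d^{-q/2}\le1$. Use the triple

$$\Big(0,\ \frac{s-t}4,\ \frac s4\Big)\ \text{ if }q=q_0,\qquad\Big(1-\frac s2,\ 1-\frac{s+t}4,\ 1-\frac s4\Big)\ \text{ otherwise.}$$

Then $NI\le d$ and $h[a,c]\le Cd^{-1/2}$, while $h[b,c]\ge C^{-1}s^{1/q-1/2}\sqrt{d/N}$. The two values of $s$ give $d^{q/4}N^{-1/2}$ and $(d/N)^{1/q}$. ∎
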